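# Parameter learning and the fractional Laplacian: optimal discretization rates for almost all data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel problem of Bartels and Weber for learning the order and the weight in fractional Laplacian denoising. For small training data in $H^\omega$ and a strongly convex penalty, they proved that $n$ Fourier modes per direction determine the optimal parameters up to an error $O(n^{-\omega})$. First we remove smallness and convexity, for every clean image and almost every noisy image in $H^\omega$. Second we improve the rate of the spectral projection for these data to $n^{-2\omega-2\bar s}\log n$, where $\bar s$ is the optimal order. At interior minimizers with a $C^2$ penalty, no deterministic method using $O(n^d)$ linear measurements has a better local worst-case rate. Third we show, for analytic barriers and orders bounded away from one from below, that a null set has to be excluded: some data have a unique minimizer and converge more slowly than any prescribed power of $n$. We also treat interpolation, pixel averages, white noise and image decomposition.

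## 1 Introduction

The quality of a variational image reconstruction depends on a few parameters, which bilevel optimization selects from training data. Since the training is done at a finite resolution, one needs to know how much the resolution affects the result.

A fast alternative to total variation denoising [13] was studied by Antil and Bartels [1]. For a noisy image $g$ on the torus $\mathbb T^d$, one minimizes
$$\frac12\|(-\Delta)^{s/2}u\|^2+\frac\alpha2\|u-g\|^2 .$$
Given the clean image $u_d$, Bartels and Weber [4] learn $p=(s,\alpha)$ in a rectangle $W$ by solving
$$\min\ \frac12\|u-u_d\|^2+\varphi(p)\qquad\text{s.t.}\quad(-\Delta)^su+\alpha u=\alpha g,\quad p\in W. \tag{1}$$
Their main estimate [4, Theorems 5 and 6] compares the minimizer $\bar p=(\bar s,\bar\alpha)$ with its spectral approximation $\bar p_n$:
$$|\bar p_n-\bar p|\le Cn^{-\omega}\qquad\text{for } g,u_d\in H^\omega. \tag{2}$$
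It holds for projected data if $\omega>0$, and for interpolated data if $\omega>d/2$. The penalty $\varphi$ must be a strongly convex barrier, and the data must be so small that the reduced cost inherits this convexity. In applications one wants the data to dominate, and the experiments in [4] weight the barrier by $5\cdot10^{-5}$.

Optimization of a fractional order goes back to Sprekels and Valdinoci [16]. Antil, Otárola and Salgado [2] prove error estimates for a stationary problem, also under a smallness assumption. Burkovska, Glusa and D'Elia [8] estimate discretization errors in the state, adjoint and gradient for related nonlocal models. Davoli, Ferreira, Kreisbeck and Schönberger [10] study the learning of the order without a barrier by $\Gamma$-convergence. We know of no improvement of (2).

### 1.1 Contribution of this work

We allow data of any size and nonconvex, lower semicontinuous penalties. The choice $\varphi=0$ is included if $W\subset(0,\infty)^2$. Let $g,u_d\in H^\omega$ with $\omega\ge0$. For every $u_d$ and almost every $g$, we prove that the minimizer is unique and that
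$$|\bar p_n-\bar p|\le C\begin{cases}n^{-2\omega-2\bar s}\log n&\text{for the projection},\\ n^{-2\omega-2\bar s}\log n+n^{-\omega-1}&\text{for pixel averages},\\ n^{-\omega}&\text{for the interpolation, if }\omega>d/2.\end{cases} \tag{3}$$
Here "almost every" refers to the finitely many Fourier coefficients of $g$ with $|k|\in\{1,2\}$. All other coefficients are arbitrary. Estimate (3) also holds for all data covered by [4].

For images with edges, $\omega$ is typically just below $1/2$. With $\bar s\approx0.47$, as found in [4], the exponent for the projection rises from about $0.5$ to about $1.94$.

Two further results show that (3) is the right statement.

- At interior minimizers with a $C^2$ penalty, the rates are optimal in a local worst-case sense, including the logarithm. For the projection this holds among all deterministic methods with $O(n^d)$ linear measurements. In the other two cases it holds among deterministic methods using the same samples, provided $g\ne0$ and $u_d$ is not twice the optimal reconstruction.
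- For analytic barriers and $W\subset\{s<1\}$, all data have some algebraic rate, but no positive exponent works for all data. In particular, (2) becomes false if the smallness assumption is simply dropped.

We also obtain the exact rate under white noise, for orders between $d/4$ and $d/2$ and interior minimizers with a $C^2$ penalty. Finally, the upper bounds extend to the four parameters of the decomposition model of [4].

### 1.2 Overview

Section 2 introduces the spaces and discretizations. Section 3 proves quadratic growth for almost all data. The error estimates follow in Section 4, and their optimality in Section 5. Section 6 concerns image decomposition.

## 2 Fractional Sobolev spaces and spectral approximation

### 2.1 Fractional Sobolev spaces

Let $\hat v_k$ be the coefficients of $v$ in the orthonormal basis $(2\pi)^{-d/2}e^{ik\cdot x}$. The zero mode only adds a constant to the cost in (1). We therefore use mean-free data, and all sums over $k$ exclude $k=0$. For $t\in\mathbb R$, let $H^t$ be the space of real mean-free distributions with
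$$|v|_t^2=\sum_k|k|^{2t}|\hat v_k|^2<\infty .$$
This is the normalization that underlies the projection estimate [4, Lemma 1].

For $\nu\in\mathbb N$, let $E_\nu\subset H^0$ be the space of functions with frequencies $|k|=\nu$. Its dimension is finite and at least $2d$. We write $L_k=1+\log|k|$.

### 2.2 Spectral approximation

For even $n\ge2$, put $\mathbb Z_n^d=\{k:-n/2\le k_i<n/2\}$. Let $\mathcal T_n$ be the space of trigonometric polynomials with these frequencies, and let $P_n$ be the orthogonal projection onto it.

**Definition 1 (Samples of order $r$).** Let $A_nv(x)$ be the mean of $v$ over the cube with center $x$ and side $2\pi/n$. For $r=0,1,2,\dots$, the samples of order $r$ of $v$ are the values of $A_n^rv$ on the grid $(2\pi/n)\mathbb Z^d$. We denote by $Q_n^rv$ the element of $\mathcal T_n$ with the same samples. We also put $Q_n^\infty=P_n$ and $n^{-\infty}=0$.

Thus $r=0$ is trigonometric interpolation, and $r=1$ uses pixel averages. The symbol of $A_n^r$ is
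$$\chi_k=\prod_i\Big(\frac{\sin(\pi k_i/n)}{\pi k_i/n}\Big)^r .$$
It does not vanish on $\mathbb Z_n^d$, so $Q_n^r$ is well defined. The next lemma is a variant of the classical aliasing estimate, cf. [15].

**Lemma 1 (Aliasing error).** Let $1\le r<\infty$ and $t\ge0$, or let $r=0$ and $t>d/2$. For $v\in H^t$, the function $e=Q_n^rv-P_nv$ satisfies
$$|e|_{-r}\le Cn^{-t-r}|v-P_nv|_t,\qquad |e|_t\le C|v-P_nv|_t .$$

*Proof.* The Fourier series of $A_n^rv$ converges absolutely. For $k\in\mathbb Z_n^d$ we therefore have
$$\hat e_k=\sum_{l\ne0}\frac{\chi_{k+nl}}{\chi_k}\hat v_{k+nl}.$$
Since $|k_i+nl_i|\ge n|l_i|/2$ and $|k_i|\le n/2$,
$$\Big|\frac{\chi_{k+nl}}{\chi_k}\Big|=\prod_{i:\,l_i\ne0}\Big|\frac{k_i}{k_i+nl_i}\Big|^r\le\Big(\frac{2|k|}n\Big)^r\prod_{i:\,l_i\ne0}|l_i|^{-r}. \tag{4}$$
In both cases of the lemma, the sum $\sum_{l\ne0}|l|^{-2t}\prod_{l_i\ne0}|l_i|^{-2r}$ is finite. The Cauchy–Schwarz inequality gives
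$$|k|^{-2r}|\hat e_k|^2\le Cn^{-2t-2r}\sum_{l\ne0}|k+nl|^{2t}|\hat v_{k+nl}|^2 .$$
Summation over $k$ proves the first estimate. The second follows because $|k|\le\sqrt d\,n$ on $\mathbb Z_n^d$. ∎

## 3 The bilevel problem for data of arbitrary size

Let $W=[s_0,s_1]\times[\alpha_0,\alpha_1]$ with $0\le s_0<s_1$ and $0\le\alpha_0<\alpha_1$. Throughout, $\varphi:W\to[0,\infty]$ is lower semicontinuous and not identically infinite. If $W$ has points with $s=0$ or $\alpha=0$, we require $\varphi=\infty$ there. The barriers of [4] satisfy these conditions.

The solution operator $S(p):g\mapsto u$ multiplies $\hat g_k$ by $m_k=m_{|k|}$, where
$$m_\nu(p)=\frac{\alpha}{\alpha+\nu^{2s}} .$$
Writing $\hat u_k$ for the coefficients of $u_d$, we obtain the reduced cost
$$j=\ell+\varphi,\qquad \ell(p)=\frac12\sum_k|m_k(p)\hat g_k-\hat u_k|^2\in[0,\infty].$$
It is lower semicontinuous and attains its minimum.

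**Lemma 2 (Properties of the multipliers).** For every multi-index $\gamma$,
$$|\partial^\gamma m_k(p)|\le C_\gamma L_k^{|\gamma|}|k|^{-2s}\qquad\text{on }W. \tag{5}$$
For $\alpha>0$ we have
$$\partial_\alpha m_k=\frac{m_k(1-m_k)}\alpha,\qquad\partial_sm_k=-2\log|k|\;m_k(1-m_k). \tag{6}$$
Let $z=(m_1^2,m_2^2)$. For every $p'\in W$ with $\alpha'>0$ there is $c>0$ such that
$$|z(p)-z(p')|\ge c|p-p'|\qquad\text{for all }p\in W. \tag{7}$$
If $\alpha_0>0$, then $c$ depends only on $W$.

*Proof.* With $x=|k|^{-2s}\in(0,1]$, we have $m_k=x\alpha/(1+\alpha x)$ and $\partial_s=-2\log|k|\,x\partial_x$. The function $\alpha/(1+\alpha x)$ is smooth on $[0,\alpha_1]\times[0,1]$. This gives (5), and (6) is a direct calculation.

The formulas $\alpha=m_1/(1-m_1)$ and $4^s=\alpha(1-m_2)/m_2$ show that $z$ is a diffeomorphism from $\mathbb R\times(0,\infty)$ onto $(0,1)^2$. Moreover, $z=0$ for $\alpha=0$. Hence (7) follows by compactness. ∎

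Let $g\in H^a$ and $u_d\in H^b$ with $b\ge0$. By (5), $\ell$ is smooth where $a+2s>0$. Its derivatives there are locally bounded in terms of $|g|_a$ and $|u_d|_b$, and
$$\nabla\ell=\sum_k\nabla m_k\,\big(m_k|\hat g_k|^2-\operatorname{Re}\hat g_k\overline{\hat u_k}\big). \tag{8}$$

**Definition 2 (Regular data).** The pair $(g,u_d)$ is regular with constant $\kappa>0$ if there is $\bar p\in W$ with $j(\bar p)<\infty$ and
$$j(p)\ge j(\bar p)+\frac\kappa2|p-\bar p|^2\qquad\text{for all }p\in W. \tag{9}$$

The smallness assumption in [4] serves to obtain $\nabla^2j\succeq\kappa I$, which implies (9). We will obtain (9) from the noise instead.

It is known that almost every linear perturbation produces quadratic growth [6, Proposition 8]. See [11, Section 9] for a related quantitative estimate and [9] for almost sure uniqueness. We prove the version that we need. The volume comparison is in the spirit of McMullen's argument, as presented in [3, Section 3].

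**Lemma 3 (Linear perturbations).** Let $X$ be a compact metric space and $z:X\to[0,1]^q$ continuous. Let $f:X\to[0,\infty]$ be lower semicontinuous with $f\not\equiv\infty$. For $\mu>0$, let $G_\mu$ be the set of $y\in\mathbb R^q$ for which some $\bar p\in X$ satisfies
$$f(p)+y\cdot z(p)\ge f(\bar p)+y\cdot z(\bar p)+\frac\mu2|z(p)-z(\bar p)|^2\qquad\text{for all }p\in X.$$
Then almost every $y$ belongs to some $G_\mu$. If the $y_i$ are independent random variables with bounded unimodal densities $\phi_i$, then
$$\mathbb P(y\notin G_\mu)\le\mu\sum_i\|\phi_i\|_\infty .$$

*Proof.* The set $G_\mu$ is closed by compactness and lower semicontinuity. For $w\in\mathbb R^q$, choose a minimizer $p_w$ of $f-\frac\mu2|z|^2+w\cdot z$. Put $z_w=z(p_w)$ and $T(w)=w-\mu z_w$. The function
$$f+T(w)\cdot z-\frac\mu2|z-z_w|^2$$
differs from the minimized one by a constant. Hence $T(w)\in G_\mu$.

Adding the minimality inequalities for $w$ and $w'$ gives $(w-w')\cdot(z_w-z_{w'})\le0$. It follows that $|T(w)-T(w')|\ge|w-w'|$.

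Let $B=\prod_i[c_i,c_i+l_i]$ and $B'=\prod_i[c_i+\mu,c_i+l_i]$. Then $T(B')\subset B\cap G_\mu$. The inverse of $T$ is $1$-Lipschitz and does not increase outer Lebesgue measure. Therefore $|B\cap G_\mu|\ge|B'|$, and
$$|B\setminus G_\mu|\le\mu\sum_i\prod_{i'\ne i}l_{i'} . \tag{10}$$
Letting $\mu\to0$ proves the first claim. For the second, apply (10) to the boxes $\prod_i\{\phi_i>t_i\}$ and integrate over $0<t_i<\|\phi_i\|_\infty$. ∎

**Theorem 1 (Almost all data are regular).** Let $u_d\in H^0$ and $a\in\mathbb R$.

(i) If $g\in H^a$ and $j\not\equiv\infty$, then $(g+h,u_d)$ is regular for Lebesgue almost every $h\in E_1\oplus E_2$.

(ii) Let $d\ge2$ and $\alpha_0>0$. Let $g=u_d+\eta$ be random in $H^a$, with $j\not\equiv\infty$ almost surely. Suppose that the components of $\eta$ in $E_1$, in $E_2$ and in the remaining frequencies are independent. Suppose also that the first two are centered Gaussian with covariances $\sigma_1^2I$ and $\sigma_2^2I$, where $\sigma_1,\sigma_2>0$. Then $(g,u_d)$ is regular with constant $\kappa$ with probability at least
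$$1-C_W\,\kappa\,(\sigma_1^{-2}+\sigma_2^{-2}),$$
where $C_W$ depends only on $W$.

The condition $j\not\equiv\infty$ is automatic for $a\ge0$.

*Proof.* We first check measurability. The expression $\min_p\big(j(p)-\frac\kappa2|p-p'|^2\big)$ is lower semicontinuous in $g$ and continuous in $p'$. Condition (9) holds exactly when $\min j<\infty$ and the supremum of this expression over a countable dense set of $p'\in W$ is at least $\min j$. So the sets in question are Borel sets.

For $i=1,2$, choose a subspace $F_i\subset E_i$ orthogonal to $u_d$. Write the noisy image as $g'+v_1+v_2$, where $v_i\in F_i$ and $g'$ has no component in $F_1\oplus F_2$. Let $f$ be the reduced cost for $(g',u_d)$. Since $S(p)$ acts on $E_i$ as the scalar $m_i(p)$, orthogonality gives
$$j=f+y_1m_1^2+y_2m_2^2,\qquad y_i=\tfrac12|v_i|_0^2 . \tag{11}$$
This is a linear perturbation in the coordinates $z=(m_1^2,m_2^2)$. A minimizer has $\bar\alpha>0$. By (7), the condition $y\in G_\mu$ therefore implies (9) with $\kappa=c^2\mu$.

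For (i), take $\dim F_i=1$. The preimage of a null set under $(v_1,v_2)\mapsto y$ is a null set. The claim follows from Lemma 3 and Fubini's theorem.

For (ii), take $\dim F_i=2$, which is possible since $\dim E_i\ge4$. Conditionally on $g'$, the $y_i$ are independent exponential variables with means $\sigma_i^2$. Their densities are unimodal and bounded by $\sigma_i^{-2}$. Lemma 3 gives the claim with $C_W=c^{-2}$. ∎

Lemma 3 can also be applied to an affine map $z$. It shows that *every* pair with $j\not\equiv\infty$ becomes regular when $\varphi$ is replaced by $\varphi+y\cdot p$, for almost every $y\in(0,\infty)^2$.

## 4 Spectral approximation and convergence analysis

From now on, let $g\in H^a$ and $u_d\in H^b$, and put $\omega=\min\{a,b\}$. We assume
$$b\ge0,\qquad \omega\ge0\ \text{ if }1\le r<\infty,\qquad\omega>d/2\ \text{ if }r=0. \tag{12}$$
For the projection, $a$ may be negative.

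Let $\ell_n$ be the function $\ell$ for the data $(Q_n^rg,Q_n^ru_d)$. By $\bar p_n$ we denote any global minimizer of $j_n=\ell_n+\varphi$. We set
$$\tau_n=\ell-\ell_n,\qquad D=|g|_a\big(|g|_a+|u_d|_b\big),$$
$$\rho(t)=\min\{2a+4t,\ a+b+2t\},\qquad\varepsilon_n(t)=n^{-\rho(t)}\log n+n^{-\omega-r}.$$
Note that $\rho(t)>0$ whenever $a+2t>0$.

The gain over (2) has two sources. Expression (8) is quadratic in the data and does not couple different frequencies. In addition, its coefficients decay.

**Lemma 4 (Consistency).** Let $t\ge0$, $a+2t>0$ and $0\le\delta\le\delta_0:=(a+2t)/4$. For all $n$ and all $p\in W$ with $s\ge t-\delta$,
$$|\nabla\tau_n(p)|\le CD\,n^{4\delta}\varepsilon_n(t),$$
where $C$ depends only on $W,d,a,b,r,t$.

*Proof.* For $r=\infty$, the gradient $\nabla\tau_n$ is the part of (8) with $k\notin\mathbb Z_n^d$. By (5) and the Cauchy–Schwarz inequality, its modulus is at most
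$$C\sum_{|k|\ge n/2}L_k\big(|k|^{-4s}|\hat g_k|^2+|k|^{-2s}|\hat g_k||\hat u_k|\big)\le CD\sup_{x\ge n/2}(1+\log x)\,x^{-\rho(t-\delta)} .$$
We have $\rho(t-\delta)\ge\rho(t-\delta_0)>0$ and $\rho(t-\delta)\ge\rho(t)-4\delta$. So the right-hand side is at most $CDn^{4\delta-\rho(t)}\log n$.

For $r<\infty$, we must also estimate the change in (8) when $P_n$ is replaced by $Q_n^r$. On $\mathbb Z_n^d$ we have $|k|^{-2s}\le Cn^{2\delta}|k|^{-2t}$. Expanding the differences of products bounds this change by finitely many sums
$$Cn^{4\delta}\sum_{k\in\mathbb Z_n^d}L_k|k|^{-\nu}|\hat e_k||\hat w_k| .$$
Here $e$ is the aliasing error of a datum in $H^\lambda$, and $w$ is the image under $P_n$ or $Q_n^r$ of a datum in $H^\mu$. The possible exponents are
$$(\lambda,\mu,\nu)\in\{(a,a,4t),\ (a,b,2t),\ (b,a,2t)\}.$$
By Lemma 1, $|e|_{-r}|w|_\mu\le CDn^{-\lambda-r}$. Each of these terms is therefore at most
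$$CDn^{4\delta}\,n^{-\lambda-r}\max_{0\ne k\in\mathbb Z_n^d}L_k|k|^{r-\mu-\nu}.$$
If $r<\mu+\nu$, the maximum is bounded, and we get at most $CDn^{4\delta-\omega-r}$. Otherwise we get at most $CDn^{4\delta-\lambda-\mu-\nu}\log n$, and $\lambda+\mu+\nu\ge\rho(t)$. ∎

**Theorem 2 (Convergence of the parameters).** Assume (12). Let $(g,u_d)$ be regular with constant $\kappa$, and let $a+2\bar s>0$, which is automatic for $a\ge0$. Then, for all sufficiently large $n$,
$$|\bar p_n-\bar p|\le\frac{CD}\kappa\Big(n^{-\min\{2a+4\bar s,\ a+b+2\bar s\}}\log n+n^{-\omega-r}\Big), \tag{13}$$
where $C$ depends only on $W,d,a,b,r,\bar s$. If $a+2s_0>0$, the estimate with $s_0$ in place of $\bar s$ holds for all $n$.

*Proof.* Put $\delta_n=|\bar p_n-\bar p|$.

*Step 1: convergence.* This step only uses that the minimizer is unique. For $r=\infty$, the functions $j_n$ increase to $j$. If a subsequence of $\bar p_n$ tends to $p^*$, then along it, for each fixed $N$,
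$$j_N(p^*)\le\liminf j_N(\bar p_n)\le\liminf j_n(\bar p_n)\le j(\bar p).$$
Letting $N\to\infty$ gives $p^*=\bar p$. For $r<\infty$, the discrete data converge in $|\cdot|_0$ by Lemma 1. Hence $\ell_n\to\ell$ uniformly, and again every limit point minimizes $j$. Thus $\delta_n\to0$.

*Step 2: stability.* We use the standard comparison under quadratic growth, cf. [7, Proposition 4.32]. Since $j_n(\bar p_n)\le j_n(\bar p)$,
$$\frac\kappa2\delta_n^2\le j(\bar p_n)-j(\bar p)\le\tau_n(\bar p_n)-\tau_n(\bar p)\le\delta_n\sup_{[\bar p,\bar p_n]}|\nabla\tau_n|, \tag{14}$$
provided $a+2s>0$ on the segment $[\bar p,\bar p_n]$. Lemma 4 with $t=s_0$ and $\delta=0$ now proves the last assertion.

*Step 3: localization at the optimal order.* For large $n$ we may apply Lemma 4 with $t=\bar s$ and $\delta=\delta_n$. We obtain
$$\delta_n\le\frac{CD}\kappa\,n^{4\delta_n}\varepsilon_n(\bar s).$$
The factor $\varepsilon_n(\bar s)$ decays algebraically and $\delta_n\to0$. So $\delta_n$ decays algebraically too. Consequently $n^{4\delta_n}\to1$, and (13) follows. ∎

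For $a=b=\omega$, Theorems 1 and 2 give (3). Both theorems hold for complex-valued data with the same proofs, if the spaces $E_\nu$ are regarded as real Euclidean spaces.

We next consider mean-free Gaussian white noise $\xi$. Its coefficients in a real orthonormal eigenbasis of $-\Delta$ in $H^0$ are independent standard normal variables. It is not in $L^2$, so (2) does not apply.

**Theorem 3 (White noise).** Let $u_d\in H^0$, $g=u_d+\sigma\xi$ with $\sigma>0$, and $r=\infty$. Suppose that $s_1<d/2$ and that $\varphi$ is finite at some point with $s>d/4$. Then almost surely the data are regular, $\bar s>d/4$, and
$$|\bar p_n-\bar p|=O(n^{d-4\bar s}\log n).$$
If $\bar p$ is interior and $\varphi$ is $C^2$ near $\bar p$, then almost surely $|\bar p_n-\bar p|\asymp n^{d-4\bar s}\log n$ for large $n$.

*Proof.* By the strong law of large numbers and $u_d\in H^0$, we almost surely have $\sum_{|k|\le R}|\hat g_k|^2\sim c_d\sigma^2R^d$. Hence
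$$\sum_{R<|k|\le2R}|\hat g_k|^2\asymp R^d\qquad\text{for large }R. \tag{15}$$
It follows that $g\in H^a$ for every $a<-d/2$. Moreover, for $\alpha>0$, the value $\ell(p)$ is finite exactly when $s>d/4$.

Theorem 1(i), applied conditionally on the frequencies outside $E_1\oplus E_2$, gives regularity. Necessarily $\bar s>d/4$. Theorem 2 with $-2\bar s<a<-d/2$ gives algebraic convergence. Thus $n^s\asymp n^{\bar s}$ on $[\bar p,\bar p_n]$.

With all sums taken over $k\notin\mathbb Z_n^d$, we have
$$\nabla\tau_n=\sum m_k\nabla m_k|\hat g_k|^2-\sum\nabla m_k|\hat u_k|^2-\sigma X_n,\qquad X_n=\sum\nabla m_k\operatorname{Re}\hat\xi_k\overline{\hat u_k}.$$
The $s$-components in the first sum all have the same sign. By (5), (6) and (15), its modulus is comparable to $n^{d-4s}\log n$, uniformly near $\bar p$.

Fix a rational $t\in(d/4,s_1)$ and put $W_t=W\cap\{s\ge t\}$. On $W_t$, the second sum is $O(n^{-2t}\log n)$. The components of $X_n$ and $\nabla X_n$ are centered Gaussian, with standard deviations $O(n^{-2t}\log^2n)$. For $q>2$, the embedding $W^{1,q}(W_t)\subset L^\infty(W_t)$ gives
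$$\mathbb E\sup_{W_t}|X_n|^q\le C_q(n^{-2t}\log^2n)^q .$$
We take $q$ large and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, $\sup_{W_t}|X_n|=O(n^{-2t+\mu})$ for all such $t$ and all $\mu>0$.

Since $2\bar s<d$, we can choose $t<\bar s$ and $\mu$ with $2t-\mu>4\bar s-d$. The first sum then dominates, and $|\nabla\tau_n|\asymp n^{d-4\bar s}\log n$ on $[\bar p,\bar p_n]$. The upper bound follows from (14). In the interior case, $\nabla j_n(\bar p_n)=\nabla j(\bar p)=0$ for large $n$, and so
$$|\nabla\tau_n(\bar p_n)|=|\nabla j(\bar p_n)|\le C|\bar p_n-\bar p|.$$
This is the lower bound. ∎

## 5 Optimality of the results

### 5.1 Lower bounds

We compare data that the measurements cannot distinguish, as is customary in information-based complexity [17]. Fix $\delta>0$. We call $(g',u_d')$ a *neighbor* of $(g,u_d)$ if $|g'-g|_a+|u_d'-u_d|_b\le\delta$.

**Theorem 4 (Optimality of the rates).** Assume (12). Let $\bar p$ be a minimizer of $j$ in the interior of $W$ with $a+2\bar s>0$, and let $\varphi$ be $C^2$ near $\bar p$. There is $c>0$ with the following properties.

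(i) For every large $N$ and any $N$ real linear functionals on $H^a\times H^b$, there is a neighbor on which they take the same values and all of whose minimizers $p'$ satisfy
$$|p'-\bar p|\ge cN^{-\rho(\bar s)/d}\log N .$$

(ii) Let $r<\infty$, $g\ne0$ and $u_d\ne2S(\bar p)g$. For every large $n$, there is a neighbor with the same samples of order $r$, all of whose minimizers satisfy $|p'-\bar p|\ge c\,\varepsilon_n(\bar s)$.

*Proof.* Choose a closed disc in $W$, with center $\bar p$ and radius $R$, on which $\varphi$ is $C^2$ and $a+2s>0$. On this disc, the Hessians of the costs $j'$ of all neighbors have a common bound $\Lambda$. A minimizer inside the disc is a critical point. Therefore
$$|p'-\bar p|\ge\min\{R,\ |\nabla j'(\bar p)|/\Lambda\}.$$
It suffices to bound $|\nabla j'(\bar p)|$ from below. We will use $\nabla j(\bar p)=0$.

(i) Choose $K=C_dN^{1/d}$ so that the real trigonometric polynomials with frequencies $K/2\le|k|\le K$ form a space of dimension greater than $N$. This space contains a function $v$ with $|v|_0=\delta/(2^{|a|}+1)$ such that all functionals vanish on $(K^{-a}v,-K^{-b}v)$.

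The pairs $(g\pm K^{-a}v,\ u_d\mp K^{-b}v)$ are neighbors. Denote their costs by $j_\pm$. When we add their gradients, the terms of (8) that are linear in $v$ cancel. At $\bar p$ this gives
$$\partial_sj_++\partial_sj_-=2\sum_k\partial_sm_k\,\big(m_kK^{-2a}+K^{-a-b}\big)|\hat v_k|^2 .$$
On the frequencies of $v$ we have $m_k\asymp K^{-2\bar s}$ and, by (6), $-\partial_sm_k\asymp K^{-2\bar s}\log K$. One of the two derivatives therefore has modulus at least $cK^{-\rho(\bar s)}\log K$.

(ii) If $\omega+r\ge\rho(\bar s)$, apply (i) with $N=2n^d$. Suppose now that $\omega+r<\rho(\bar s)$. Put $w=-g$ if $b\le a$, and $w=2S(\bar p)g-u_d$ otherwise. Since $w\ne0$, we can fix $k\ne0$ and $\vartheta$ with $(w,\cos(k\cdot x+\vartheta))\ne0$.

Choose $i$ with $k_i\ne0$, and obtain $k'$ from $k$ by adding $n$ to its $i$th entry. Define
$$v=\delta'n^{-\omega}\Big(\frac{\chi_{k'}}{\chi_k}\cos(k\cdot x+\vartheta)-\cos(k'\cdot x+\vartheta)\Big).$$
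The samples of $v$ vanish, and $|v|_\omega\le\delta$ for a small fixed $\delta'>0$. By (4), $|\chi_{k'}/\chi_k|\asymp n^{-r}$.

Add $v$ to $u_d$ if $b\le a$, and to $g$ otherwise. By (8), the frequencies $\pm k$ change $\partial_\alpha j(\bar p)$ by
$$\delta'n^{-\omega}\frac{\chi_{k'}}{\chi_k}\,\partial_\alpha m_k(\bar p)\,\big(w,\cos(k\cdot x+\vartheta)\big)+O(n^{-2\omega-2r}).$$
This has exact order $n^{-\omega-r}$. By (5), the frequencies $\pm k'$ contribute $O(n^{-\rho(\bar s)})$, which is of smaller order. ∎

A deterministic method returns the same answer for both pairs in Theorem 4, so it errs by at least half their separation on one of them. This includes adaptive methods: apply (i) to the functionals that the method selects for $(g,u_d)$. For $r=0$, part (ii) shows that the exponent in (2) is optimal for interpolated data.

If $(g,u_d)$ is regular and $a+2s_0>0$, the matching upper bound holds uniformly on the neighbors constructed above, with $N\asymp n^d$. Indeed, by (5), the first two derivatives of $\ell'-\ell$ tend to zero on $W$ at an algebraic rate. Since $\nabla^2j(\bar p)\succeq\kappa I$, these neighbors are eventually regular with constant $\kappa/2$. By the comparison (14), their exact and discrete minimizers approach $\bar p$ algebraically. Lemma 4 with $t=\bar s$ then bounds their discretization errors by $C\varepsilon_n(\bar s)$.

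### 5.2 Exceptional data

To construct degenerate minimizers we need a density result. Its proof combines the Blaschke argument for the Müntz theorem [14, Chapter 15] with the differentiation argument used for neural networks [12].

**Lemma 5 (Density of the multipliers).** Let $s_1<1$, and let $\alpha_*>0$ be transcendental. For every $M$, the functions $m_\nu(\cdot,\alpha_*)$, $\nu=2,3,\dots$, span a dense subspace of $C^M[s_0,s_1]$.

*Proof.* Let $T$ be a continuous linear functional that annihilates these functions. For $\operatorname{Re}\zeta>0$, define the holomorphic function
$$F(\zeta)=T\Big(s\mapsto\frac{\alpha_*}{\alpha_*+\zeta^{2s}}\Big).$$
Since $|\arg\zeta^{2s}|\le\pi s_1<\pi$, the fraction is uniformly bounded. Differentiating in $s$ as in (6) gives $|F(\zeta)|\le C(1+|\log\zeta|)^M$. Thus $F(\zeta)/\zeta$ is bounded on $\operatorname{Re}\zeta>1$. Its zeros $2,3,\dots$ violate the Blaschke condition, because $\sum1/\nu=\infty$. Hence $F=0$.

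Let $\varsigma(x)=1/(1+e^{-x})$. For $\zeta=e^{-\lambda/2}$, the fraction equals $\varsigma(\log\alpha_*+\lambda s)$. Differentiation at $\lambda=0$ gives
$$\varsigma^{(i)}(\log\alpha_*)\,T(s^i)=0\qquad\text{for all }i\ge0.$$
Since $\varsigma'=\varsigma(1-\varsigma)$, each $\varsigma^{(i)}$ is a nonzero integer polynomial in $\varsigma$. The number $\varsigma(\log\alpha_*)=\alpha_*/(1+\alpha_*)$ is transcendental, so the first factor never vanishes. Thus $T$ annihilates all polynomials, and $T=0$. The Hahn–Banach theorem finishes the proof. ∎

The next theorem applies in particular to the rectangle and the barrier used in the denoising experiments of [4].

**Theorem 5 (Rates for arbitrary data).** Let $\varphi$ be real analytic in the interior $W^\circ$ and infinite on $\partial W$. Let $a=b=\omega\ge0$ satisfy (12).

(i) For all $g,u_d\in H^\omega$ there is $\theta>0$ with $\operatorname{dist}(\bar p_n,\operatorname{argmin}j)=O(n^{-\theta})$.

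(ii) Let $s_1<1$ and $r=\infty$. For every $\theta>0$ there are $g,u_d\in H^\omega$ such that $j$ has a unique minimizer $\bar p$ and $|\bar p_n-\bar p|\ge n^{-\theta}$ for all large $n$.

*Proof.* (i) The values $\varphi(\bar p_n)$ are bounded. Hence all $\bar p_n$ and all minimizers of $j$ lie in a compact rectangle $B\subset W^\circ$.

Each point of $W^\circ$ has a complex neighborhood on which the $m_k$ are holomorphic and uniformly bounded. For large $k$ this follows from $|k|^{2\operatorname{Re}s}\ge2|\alpha|$, and for the finitely many other $k$ from continuity. Expanding the squares in $\ell$ shows that $j$ is real analytic in $W^\circ$.

The Łojasiewicz inequality [5, Section 6] states that, on a compact set, the modulus of an analytic function dominates a constant times a power of the distance to its zero set. Applied to $j-\min j$, it gives $c,\gamma>0$ with
$$c\operatorname{dist}(\bar p_n,\operatorname{argmin}j)^\gamma\le j(\bar p_n)-\min j\le\operatorname{diam}(B)\sup_B|\nabla\tau_n| .$$
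The second inequality follows as in (14). Lemma 4 with $t=\min_Bs>0$ proves (i).

(ii) Fix $p_*=(\bar s,\alpha_*)\in W^\circ$ with $\alpha_*$ transcendental. Fix an even $M$ with $M-1>(2\omega+6)/\theta$. Let $V$ be the real span of the functions $m_2,m_3,\dots$ on $W$.

*Step 1: a family of data.* Let $e_\nu$ be the $L^2$-normalized multiple of $\cos(\nu x_1)$. For $\psi=\sum c_\nu m_\nu\in V$ and $\mu>0$, put
$$g=\mu^{-1/2}e_1+\sum_{\nu\ge2}\nu^{-\omega-1}e_\nu,\qquad u_d=\mu^{-1/2}m_1(p_*)e_1-\sum_{\nu\ge2}c_\nu\nu^{\omega+1}e_\nu .$$
Then $g\in H^\omega$, and $u_d$ is a trigonometric polynomial. Up to a constant,
$$j=\mu^{-1}q+f_*+\psi,\qquad q=\tfrac12\big(m_1-m_1(p_*)\big)^2,\qquad f_*=\varphi+\tfrac12\sum_{\nu\ge2}\nu^{-2\omega-2}m_\nu^2 .$$
We have $f_*\ge0$. The function $q$ depends only on $\alpha$, vanishes only at $\alpha_*$, and has $q''(\alpha_*)>0$.

*Step 2: a flat minimum on the line $\alpha=\alpha_*$.* By Lemma 5 there are $\psi_0,\dots,\psi_{M-1}\in V$ with $\partial_s^i\psi_l(p_*)=\delta_{il}$ for $0\le i,l<M$. Choose $\eta\in C_c^\infty(s_0,s_1)$ with $0\le\eta\le1$ and $\eta=1$ near $\bar s$. Put
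$$\psi_*(s)=(s-\bar s)^M-\eta(s)f_*(s,\alpha_*).$$
We approximate $\psi_*$ by Lemma 5 and correct the approximation by small multiples of the $\psi_l$. This gives $\tilde\psi\in V$ such that $\tilde\psi(\cdot,\alpha_*)-\psi_*$ has $C^M$-norm at most $1/2$, and its derivatives of order less than $M$ vanish at $\bar s$. By Taylor's theorem, $f=f_*+\tilde\psi$ satisfies
$$f(s,\alpha_*)\ge\tfrac12(s-\bar s)^M,\qquad\partial_s^if(p_*)=0\quad(0\le i<M),\qquad\partial_s^Mf(p_*)>0. \tag{16}$$

*Step 3: a flat global minimum in $W$.* For $\lambda\in\mathbb R^{M-1}$, put $f_\lambda=f+\sum_{l=1}^{M-1}\lambda_l\psi_l$. By the implicit function theorem, the equation
$$q'(\alpha)+\mu\,\partial_\alpha f_\lambda(s,\alpha)=0$$
has a unique solution $\alpha=\tilde\alpha(s,\lambda,\mu)$ near $\alpha_*$, for $(s,\lambda,\mu)$ near $(\bar s,0,0)$. This solution is smooth and equals $\alpha_*$ for $\mu=0$. Put
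$$G(s,\lambda,\mu)=(\partial_sf_\lambda)\big(s,\tilde\alpha(s,\lambda,\mu)\big).$$
Then $\partial_s^{i-1}G(\bar s,\lambda,0)=\lambda_i$ for $1\le i<M$. A second application of the implicit function theorem gives $\lambda(\mu)\to0$ such that these $M-1$ derivatives vanish at $(\bar s,\lambda(\mu),\mu)$. By (16), for small $\mu$ and for $s$ in a fixed neighborhood of $\bar s$,
$$|G(s,\lambda(\mu),\mu)|\asymp|s-\bar s|^{M-1}. \tag{17}$$

Take the data from Step 1 whose cost is $\mu^{-1}q+f_{\lambda(\mu)}$, up to a constant. By (17), this cost has exactly one critical point in a fixed neighborhood of $p_*$, namely $\bar p=(\bar s,\tilde\alpha(\bar s,\lambda(\mu),\mu))$.

As $\mu\to0$, its global minimizers tend to $p_*$. To see this, compare with the value at $p_*$. Since the $f_{\lambda(\mu)}$ are uniformly bounded below, every limit point has $q=0$. By lower semicontinuity it also has $f\le0$, so it equals $p_*$ by (16).

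We now fix $\mu$ so small that $\bar p$ is the unique global minimizer and $\partial_\alpha^2j(\bar p)>0$. From here on we omit the arguments $\lambda(\mu)$ and $\mu$.

*Step 4: the discretization error.* By Step 1 in the proof of Theorem 2, $\bar p_n=(\bar s_n,\bar\alpha_n)$ tends to $\bar p$. For large $n$,
$$\tau_n=\frac12\sum_{k\notin\mathbb Z_n^d}m_k^2|\hat g_k|^2,\qquad\nabla j(\bar p_n)=\nabla\tau_n(\bar p_n).$$
By (6), at $\bar p_n$ we have
$$0\le\partial_\alpha\tau_n\le\frac{C}{\log n}|\partial_s\tau_n|,\qquad|\partial_s\tau_n|\ge cn^{-2\omega-6}.$$
The last bound comes from the single frequency $k=(n,0,\dots,0)$ and from $s_1<1$.

Since $\partial_\alpha j(s,\tilde\alpha(s))=0$ and $\partial_\alpha^2j(\bar p)>0$, we have $|\bar\alpha_n-\tilde\alpha(\bar s_n)|\le C\partial_\alpha\tau_n(\bar p_n)$. For large $n$ it follows that
$$|G(\bar s_n)|=|\partial_sj(\bar s_n,\tilde\alpha(\bar s_n))|\ge|\partial_s\tau_n(\bar p_n)|-C\partial_\alpha\tau_n(\bar p_n)\ge\frac c2n^{-2\omega-6}.$$
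Now (17) gives $|\bar s_n-\bar s|\ge c'n^{-(2\omega+6)/(M-1)}$. The choice of $M$ proves the claim. ∎

## 6 Fractional operators in image decomposition

The decomposition model of [4, Section 6] minimizes
$$\frac12|u|_s^2+\frac\alpha2|u+v-g|_0^2+\frac\beta2|v|_{s'}^2 .$$
Its structural component is given by $\hat g_k\mapsto m_k\hat g_k$, where now
$$m_k(p)=\big(1+\alpha^{-1}|k|^{2s}+\beta^{-1}|k|^{2(s-s')}\big)^{-1},\qquad p=(s,\alpha,s',\beta).$$
In [4] these four parameters are learned numerically, and the error estimate concerns fixed parameters. We define $j$, $j_n$ and regularity as before, using the new multipliers.

**Theorem 6 (Convergence for the decomposition model).** Let $W$ be a compact box in $\{s,\alpha,\beta>0,\ s'<0\}$. Let $\varphi:W\to[0,\infty]$ be lower semicontinuous and not identically infinite. Let $g\in H^a$ and $u_d\in H^b$, where (12) holds and $\omega\ge0$. For almost every $h\in E_1\oplus E_2\oplus E_4\oplus E_8$, the pair $(g+h,u_d)$ is regular, and its parameters satisfy
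$$|\bar p_n-\bar p|=O\big(\varepsilon_n(\bar s-\bar s')\big).$$

*Proof.* We recover $p$ from $z=(m_1^2,m_2^2,m_4^2,m_8^2)$ by Prony's classical method. With $X=4^s<Y=4^{s-s'}$, the numbers
$$w_i=1/m_{2^i}-1=\alpha^{-1}X^i+\beta^{-1}Y^i,\qquad i=0,1,2,3,$$
satisfy $w_{i+2}=(X+Y)w_{i+1}-XYw_i$ for $i=0,1$. This linear system for $X+Y$ and $XY$ is nonsingular, because
$$w_0w_2-w_1^2=\frac{(Y-X)^2}{\alpha\beta}>0.$$
It determines $X<Y$, and then $w_0,w_1$ determine $\alpha,\beta$. Thus $p$ is a smooth function of $z$ near the compact set $z(W)$, and (7) holds. Identity (11) holds with four terms, so the proof of Theorem 1(i) gives regularity.

Next, $m_k\le C|k|^{-2(s-s')}$ and $|\nabla m_k|=m_k^2|\nabla(1/m_k)|\le CL_km_k$. These are the bounds (5) for $|\gamma|\le1$, with $s-s'$ in place of $s$. Lemma 4 and Theorem 2 use no other property of the multipliers. In Step 3 of Theorem 2 we take $\delta=\sqrt2\,\delta_n$, which bounds the variation of $s-s'$ on the segment. ∎

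The theorem also covers a barrier that is infinite on the boundary of a box in $\{s,\alpha,\beta\ge0,\ s'\le0\}$, as in [4]. For bounded $h$, all exact and discrete minimizers then lie in one compact box in the interior.

## 7 Conclusion and outlook

The part of the noise that is orthogonal to the clean image acts on the learning problem as a linear perturbation. For almost all data, this supplies the quadratic growth that was previously obtained from smallness and convexity. For such data in $H^\omega$, the projection determines the parameters with error $O(n^{-2\omega-2\bar s}\log n)$. Under the hypotheses of Section 5, this rate is optimal and the exceptional null set is unavoidable.

Our estimates concern global minimizers of the discrete problem, and we have not analyzed the cost of finding them. The lower bounds do not cover randomized measurements. It also remains open whether, for fixed data, almost every scalar weight of the barrier in [4] leads to quadratic growth.

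## References

1. H. Antil, S. Bartels: Spectral approximation of fractional PDEs in image processing and phase field modeling. Comput. Methods Appl. Math. 17, 661–678 (2017).
2. H. Antil, E. Otárola, A. J. Salgado: Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects. J. Sci. Comput. 77, 204–224 (2018).
3. D. Azagra, A. Cappello, P. Hajłasz: A geometric approach to second-order differentiability of convex functions. arXiv:2303.06265.
4. S. Bartels, N. Weber: Parameter learning and fractional differential operators: application in image regularization and decomposition. arXiv:2001.03394.
5. E. Bierstone, P. D. Milman: Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 5–42 (1988).
6. J. Bolte, A. Daniilidis, A. S. Lewis: Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117.
7. J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems. Springer (2000).
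8. O. Burkovska, C. Glusa, M. D'Elia: An optimization-based approach to parameter learning for fractional type nonlocal models. arXiv:2010.03666.
9. G. Cox: Almost sure uniqueness of a global minimum without convexity. arXiv:1803.02415.
10. E. Davoli, R. Ferreira, C. Kreisbeck, H. Schönberger: Structural changes in nonlocal denoising models arising through bi-level parameter learning. Appl. Math. Optim. 88, Article 9 (2023).
11. K. Khanin, K. Zhang: Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton–Jacobi equations. arXiv:1201.3381.
12. M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 861–867 (1993).
13. L. I. Rudin, S. Osher, E. Fatemi: Nonlinear total variation based noise removal algorithms. Phys. D 60, 259–268 (1992).
14. W. Rudin: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987).
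15. J. Saranen, G. Vainikko: Periodic Integral and Pseudodifferential Equations with Numerical Approximation. Springer (2002).
16. J. Sprekels, E. Valdinoci: A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation. SIAM J. Control Optim. 55, 70–93 (2017).
17. J. F. Traub, G. W. Wasilkowski, H. Woźniakowski: Information-Based Complexity. Academic Press (1988).
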